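# When Slimmable Federated Learning Diverges: Exact Stability Thresholds for a Common Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedSNN trains the nested widths of a slimmable network on different devices. Faster devices run more local iterations, and each upload is weighted by its iteration count. We determine how much variation in device speed this design tolerates when all devices share one smooth convex loss. For any finite set of device configurations, region-wise weighted averaging with small learning rates is stable on all such losses in two standard classes exactly when the configurations share a weighted objective or a weighted norm. Otherwise, on an explicit loss, a prescribed schedule of configurations sends the training loss to infinity, however small the learning rate. For FedSNN with a fixed number of devices per width, the largest ratio of iteration counts that is safe for all group sizes is exactly 3. For positive definite least squares, every ratio is safe if and only if at most four devices train less than the full width. Among weights that are powers of the iteration count, only equal and inverse weights are safe at every ratio on general convex losses. The counterexamples use identical data and exact gradients, and one point minimizes the loss of every width.

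**Index Terms**—*Slimmable neural network, Federated learning, System heterogeneity, Stability, Lower bound*

## 1 Introduction

A slimmable neural network (SNN) stores several nested models in one parameter vector [2]. This suits federated learning (FL), because each device can train a width that it can afford [3], [4]. FedSNN, proposed by Xu *et al.* [1], adds two mechanisms for devices whose speeds change. Each device fills the epoch with as many local iterations as it can, and the server weights its upload by that number.

However, the guarantee for FedSNN [1, Theorem 1] contains the term $\delta^2K^{-1}\sum_{k<K}\mathbb E\|w^k\|^2$, where $w^k$ is the global model and $\delta$ bounds its relative truncation error. The general bound of Zhou *et al.* [5] has the same term. Deng *et al.* [6] point out that such bounds are vacuous when the iterates are large. Can the term be removed, or can the iterates really escape?

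We answer this in the most favorable setting, where every device has the same convex loss. The iterates can escape, and we characterize when. Our contributions are as follows:

- We give a necessary and sufficient condition for worst-case stability. It covers any number of widths and any finite set of assignments, iteration counts and positive device weights (Theorem 1).
- For FedSNN with fixed group sizes, we find the critical ratio of iteration counts in the limit of large groups. It always exceeds 3, and its infimum is 3. Up to this ratio, we bound the full-width loss without using the norms of the iterates (Theorem 2).
- For least squares with unrestricted speed ratios, we show that four narrow devices are always safe, while five allow exponential divergence (Theorem 3).

Section 2 sets up the model, and Section 3 states the results. Section 4 builds the main counterexample, and Section 5 gives the remaining proofs. Section 6 evaluates the thresholds and states their limits. Sections 7 and 8 discuss earlier work and conclude.

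## 2 Background and Motivation

### 2.1 Backgrounds on Multi-width Aggregation

The parameters are divided into $M\ge2$ regions, with coordinate projections $Q_1,\dots,Q_M$. Width $m$ of a model $w$ is $P_mw$, where $P_m=Q_1+\dots+Q_m$.

A *profile* $\pi$ gives each of $N$ devices a width $m_n$, an iteration count $\tau_n\ge 1$ and a weight $\omega_n>0$. Every width has at least one device. A *schedule* is a sequence of profiles from a finite set $\Pi$, one per epoch. Table 1 lists the quantities that we use.

TABLE 1: Key Notations.

| Notation | Semantics |
|---|---|
| $S_j$ | $\sum_{n:m_n\ge j}\omega_n$, the total weight on region $j$ |
| $\lambda_m$ | $\sum_{n:m_n=m}\omega_n\tau_n$, the effective weight of width $m$ |
| $T_j$ | $\lambda_j+\dots+\lambda_M$ |
| $\tau,\ \hat\tau$ | the smallest and largest iteration counts in $\Pi$ |

An epoch with learning rate $\eta$ maps $w$ to $w^+$ by local training and region-wise averaging:
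$$w_n^0=P_{m_n}w,\qquad w_n^{t+1}=w_n^t-\eta P_{m_n}\nabla f(w_n^t),\qquad Q_jw^+=\sum_{n:m_n\ge j}\frac{\omega_n}{S_j}Q_jw_n^{\tau_n}.\tag{1}$$
FedSNN takes $\omega_n=\tau_n$ [1, Eq. (8)], and HeteroFL [3] takes $\omega_n=1$.

Given group sizes $N_1,\dots,N_M$ and a base count $\tau$, let $\Pi_R$ be the set of all profiles with $N_m$ devices on width $m$ and
$$\omega_n=\tau_n,\qquad \min_n\tau_n=\tau,\qquad \max_n\tau_n\le R\tau .$$
The deadline rule [1, Eq. (7)] produces any such counts for suitable device speeds. We treat the width assignment as given and do not model the clustering step of [1].

**Assumption 1.** All devices have the same convex loss $f$. Its gradient is $L$-Lipschitz, and it attains its minimum $f^*$. Gradients are exact unless stated otherwise. We use two classes of such losses:

1) *Class $\mathcal B$.* The gradient is bounded, and so are the sublevel sets.

2) *Class $\mathcal S$.* The loss is strongly convex, and its minimizer lies in the range of $P_1$.

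### 2.2 Challenges from Changing Speeds

Suppose all gradients used in an epoch have norm at most $\varsigma$. A local model then moves by at most $\eta\hat\tau\varsigma$, so (1) gives
$$\|w^+-w+\eta V_\pi(w)\|\le\sqrt M L\hat\tau^2\varsigma\eta^2,\qquad V_\pi(w)=\sum_{j}\frac1{S_j}Q_j\sum_{m\ge j}\lambda_m\nabla f(P_mw).\tag{2}$$
Thus an epoch descends the objective $\sum_m\lambda_mf(P_mw)$ in a metric determined by the $S_j$. A change of speeds can alter both the objective and the metric.

For $j<M$, define
$$\ell_j(\pi)=\frac{S_{j+1}}{S_j},\qquad u_j(\pi)=\frac{T_j/S_j}{T_{j+1}/S_{j+1}}.\tag{3}$$
Every profile has $\ell_j<u_j$. We consider two conditions on $\Pi$.

- **(O) Common objective.** The vectors $(\lambda_1,\dots,\lambda_M)$ of all profiles are proportional.
- **(N) Common norm.** For every $j<M$, $\max_\pi\ell_j(\pi)\le\min_\pi u_j(\pi)$.

## 3 Overview of the Results

**Theorem 1.** Let $\Pi$ be a finite set of profiles.

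(a) Suppose (O) or (N) holds. For each $f\in\mathcal B\cup\mathcal S$ there is $\eta_0>0$ such that the following holds for every constant $\eta\le\eta_0$, every schedule and every $w^0$. The iterates are bounded if $f\in\mathcal B$, and converge linearly to the minimizer if $f\in\mathcal S$.

(b) Suppose both fail. Then there are losses $f\in\mathcal B$ and $\tilde f\in\mathcal S$ on $\mathbb R^{M+1}$, each with unique minimizer $0$, a nonempty open set $W$, and $c,\eta_0>0$ with the following property. For any learning rates $\eta_k\in(0,\eta_0]$ with $\sum_k\eta_k=\infty$, there is one schedule such that for all $w^0\in W$ and all $k$,
$$f(w^k)\ge c\sum_{i<k}\eta_i\ \text{ when training on }f,\qquad \|w^k\|\ge c\ \text{ when training on }\tilde f .$$
If (N) fails at $j=1$, then for any prescribed $\delta>0$ we can also ensure $\|w^k-P_mw^k\|\le\delta\|w^k\|$ for all $k$ and $m$.

We call $\Pi$ *stable* in case (a) and *unstable* in case (b). For FedSNN, put
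$$\nu=\min_{j<M}\frac{N_j}{N_{j+1}+\dots+N_M},\qquad \Psi(R)=R\left(R+1-2\sqrt{R+1}\right).$$
The function $\Psi$ is nonpositive on $[1,3]$, and increases from $0$ to infinity on $[3,\infty)$.

**Theorem 2.** (a) If $\Psi(R)\le\nu$, and in particular if $R\le3$, then $\Pi_R$ is stable. Suppose also that Assumption 1 holds and devices use unbiased stochastic gradients of norm at most $\varsigma$. Then for every schedule and every $v$ in the range of $P_1$,
$$\frac1K\sum_{k<K}\mathbb Ef(w^k)-f^*\le\frac N{N_M}\left[\frac{\|w^0-v\|^2}{2\eta\tau K}+\frac32MR^2\eta\tau\varsigma^2+R\big(f(v)-f^*\big)\right].\tag{4}$$

(b) If $\Psi(R)>\nu$ and $R\tau$ is an integer, then $\Pi_R$ is unstable once all group sizes are multiplied by a sufficiently large common integer.

Since $\nu$ can be arbitrarily small, no constant above 3 is safe for all group sizes and base counts.

**Corollary 1.** Fix the group sizes and $\tau$, and replace the weights in $\Pi_R$ by $\omega_n=\tau_n^{\,e}$ for a real $e$. The resulting set is stable for every $R$ if and only if $e\in\{0,-1\}$.

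**Theorem 3.** Fix the group sizes and $\tau$, and use the FedSNN weights.

(a) Let $N-N_M\le4$. For every $R$, every positive definite quadratic loss and every sufficiently small constant $\eta$, all schedules in $\Pi_R$ give bounded iterates. These converge linearly to the minimizer if it lies in the range of $P_1$.

(b) Let $N-N_M\ge5$. There are $R$ and a positive definite quadratic form on $\mathbb R^{M+2}$ with the following property. For every sufficiently small constant $\eta$, some periodic schedule in $\Pi_R$ makes the iterates grow exponentially from almost every $w^0$.

## 4 Counterexample Design

This section proves Theorem 1(b). The wider devices will see a long valley that involves two adjacent regions. One extra coordinate senses the current objective and makes them push across the valley, one way in one phase and back in the other. The metric differs between the phases, so the pushes do not cancel. Their net effect moves the model uphill along the valley.

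### 4.1 Choice of Two Phases

The field $V_\pi$ is linear in the array $\kappa_{im}=\lambda_m/S_i$, where $i\le m$. We temporarily allow convex combinations of these arrays. Fix an index $j$ at which (N) fails, and set
$$a=\sum_{m>j}\kappa_{j+1,m},\qquad b=\sum_{m>j}\kappa_{jm},\qquad c=\kappa_{jj},\qquad d=\sum_{m>j}\kappa_{1m}.$$
These numbers are positive. A profile has $\ell_j=b/a$ and $u_j=(b+c)/a$. Hence there are profiles $A,B$ with
$$(b_B+c_B)/a_B<b_A/a_A.\tag{5}$$

We may assume that the rows $(\kappa_{1m})_m$ of $A$ and $B$ are not proportional. If they are, the failure of (O) supplies a third profile whose row is not proportional to them. Mixing a little of it into $A$ preserves (5).

### 4.2 A Periodic Drift

Use coordinates $w=(z,y_1,\dots,y_M)$. Region 1 contains $z$ and $y_1$, and region $m\ge2$ contains $y_m$. Fix any $\theta>0$, and write
$$s=y_j,\qquad y=y_{j+1},\qquad x=s-\theta y .$$
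We call the other coordinates $y_i$ *idle*.

Let $h(x,z)$ be a positive definite quadratic form, and let $\sigma\ge0$. Up to a constant, width $m$ will see the loss
$$\varphi_m(w)=\zeta_mz+\begin{cases}0,&m<j,\\ (1+\sigma)s,&m=j,\\ \sigma s+h(s-\theta y,z),&m>j.\end{cases}\tag{6}$$
Put $p=\partial_xh$ and $g=b+\theta^2a$. The equation $\dot w=-V(w)$ then leaves the idle coordinates fixed and gives
$$\dot x=-gp-c-(b+c)\sigma,\qquad \dot z=-d\,\partial_zh-\sum_m\kappa_{1m}\zeta_m,\qquad \dot y=\theta ap.\tag{7}$$
The first two equations form a closed affine system. Its linear part does not depend on $\sigma$.

**Lemma 1.** One can choose $h$, numbers $\zeta_m$ with $\zeta_m>0$ for $m<j$, constants $\bar\sigma,\Delta>0$ and $\rho'<1$, and a piecewise constant schedule $\pi(t)\in\Pi$ of period 1, such that for all $\sigma\in[0,2\bar\sigma]$:

1) The linear part of the period map of $(x,z)$ has spectral radius below 1. Thus there is a unique periodic solution, and it depends affinely on $\sigma$.

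2) Along this solution, $p<\rho'$.

3) In one period, $y$ gains more than $\Delta$ if $\sigma\le\bar\sigma/2$, and loses more than $\Delta$ if $\sigma\ge3\bar\sigma/2$.

*Proof.* Run $A$ for time $t_A$ and $B$ for time $t_B=1-t_A$. Write $\langle\cdot\rangle$ for the average over a period.

*Targets.* Define $r^*(t)$ to be $\rho\in(0,1)$ during $B$. During $A$, give it the constant value $r_A^*<0$ for which $\langle gr^*+c\rangle=0$. Then
$$D:=\langle ar^*\rangle=t_Ba_B\rho-\frac{a_A}{g_A}\big(t_Ac_A+t_B(g_B\rho+c_B)\big).$$
As $t_A\to0$ and $\rho\to1$, this tends to
$$a_B\left(1-\frac{\theta^2+(b_B+c_B)/a_B}{\theta^2+b_A/a_A}\right),$$
which is positive by (5). Fix $t_A>0$ and $\rho<1$ with $D>0$. Set
$$\chi=\frac{\langle b+c\rangle}{\langle g\rangle},\qquad \bar\sigma=\frac D{\chi\langle a\rangle},\qquad \rho'=\frac{1+\rho}2,\qquad \Delta=\frac{\theta D}4 .$$

*Sensing the phase.* We need $\zeta'\in\mathbb R^M$ with $-\sum_m\kappa_{1m}\zeta'_m/d=r^*$ in both phases. The two linear functionals on the left are different, so they differ at some vector $\zeta^0$ with positive entries. Both equal $-1$ at the indicator vector $\mathbf 1_{m>j}$. Since $r_A^*\ne\rho$, there is a solution $\zeta'=t'\zeta^0+t''\mathbf 1_{m>j}$ with $t'\neq0$.

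Take $\beta$ with the sign of $t'$, take $\Lambda,\mu>0$, and put
$$\zeta=\zeta'/\beta,\qquad h(x,z)=\tfrac\Lambda2(z+\beta x)^2+\tfrac\mu2x^2 .$$
Then $\zeta_m>0$ for $m<j$. In the coordinates $r=\beta\,\partial_zh$ and $q=\mu x$, we have $p=r+q$, and (7) becomes
$$\dot r=-\Lambda d\,(r-r^*)+\beta^2\Lambda\dot x,\qquad \dot q=\mu\dot x,\qquad \dot x=-g(r+q)-c-(b+c)\sigma.\tag{8}$$

*The system (8) at $\beta=0$.* It is triangular, and its period map has eigenvalues $e^{-\Lambda\langle d\rangle}$ and $e^{-\mu\langle g\rangle}$. The periodic $r$ lies in $[r_A^*,\rho]$. After each switch it approaches $r^*$ at rate $\Lambda d$, so $\langle|r-r^*|\rangle=O(1/\Lambda)$.

The periodic $q$ is a weighted average of past values of $-(gr+c+(b+c)\sigma)/g$. It is therefore bounded independently of $\Lambda$ and $\mu$, and its oscillation is $O(\mu)$. Averaging its equation gives
$$\langle gq\rangle=-\langle g(r-r^*)\rangle-\sigma\langle b+c\rangle .$$
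Hence $q=-\sigma\chi+O(\mu+1/\Lambda)$, uniformly in $t$ and in $\sigma\in[0,2\bar\sigma]$. Consequently,
$$p\le\rho+O(\mu+1/\Lambda),\qquad \langle\dot y\rangle=\theta D(1-\sigma/\bar\sigma)+O(\mu+1/\Lambda).$$
Fix $\Lambda$ large and $\mu$ small, so that 1)–3) hold for (8) at $\beta=0$.

*Perturbation.* These are strict inequalities on a compact parameter range, so they persist for small $\beta\ne0$. Fix such a $\beta$.

If $A$ is a mixture, replace it by rapid alternation of its two profiles, with time fractions equal to the mixing weights. The coefficients of the affine system (7) stay bounded, and their integrals converge uniformly to those of the mixture. By integration by parts and Gronwall's inequality, the solution maps converge uniformly on $[0,1]$. So 1)–3) hold for a sufficiently fine alternation. ∎

### 4.3 One Convex Loss for All Widths

We now realize (6), with $\sigma=\sigma_0:=\bar\sigma/4$, by a single function.

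Let $\mathcal K$ be a bounded open set that contains all the periodic orbits of Lemma 1 and on which $\partial_xh<\rho'$. Let $\bar h$ be the supremum of the tangent planes of $h$ at points of $\mathcal K$. It is convex and Lipschitz, and it equals $h$ on $\mathcal K$. It also satisfies
$$\bar h(x,z)\le\bar h(0,z)+\rho'x\qquad(x\ge0).\tag{9}$$

Replace $h$ by $\bar h$ in (6). With $y_{M+1}=0$ and $v=(-Z,0,\dots,0)$, define
$$f_0(w)=\max\Big\{\varepsilon\|w-v\|,\ \max_m\big[\varphi_m(w)+o_m-\Gamma y_{m+1}\big]\Big\}.\tag{10}$$
We call the bracket *piece $m$*.

Let $G$ bound $|\zeta_mz|+|\bar h(0,z)|$ for all $m$ and all $(x,z)\in\mathcal K$. Choose the offsets $o_m$ and the number $Z$ in three steps.

- Take $o_m-o_{m+1}\ge2G+1$ for all $m<M$, with $o_m\ge G+2$ for $m<j$.
- Take $Z$ so large that the pieces $m<j$ are at most $-1$ at $v$. This is possible because their $\zeta_m$ are positive.
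- Lower $o_j,\dots,o_M$ by a common amount until the remaining pieces are also at most $-1$ at $v$.

Finally, define the unbounded tube
$$U=\{w:\ (x,z)\in\mathcal K,\ \ y>Y,\ \ 1<y_i<2\text{ for every idle }y_i\}.$$

**Lemma 2.** Take $\Gamma$ large, $\varepsilon>0$ small, and then $Y$ large. For every $w\in U$ and every $m$, piece $m$ exceeds all other terms of (10) by at least 1 at $P_mw$.

*Proof.* On $U$ we have $s=\theta y+O(1)>0$. The $O(1)$ terms below do not depend on $\Gamma$, $Y$ or $\varepsilon\le1$.

*Case $m<j$.* Both $s$ and $y$ are masked, and piece $m$ is at least $o_m-G\ge2$. A piece $m'>m$ is at most $o_{m'}+G\le o_m-G-1$. A piece $m'<m$ is at most $O(1)-\Gamma$. The point $P_mw$ is bounded, so the norm term is at most 1 for small $\varepsilon$.

*Case $m=j$.* Now $y$ is masked, and piece $j$ equals $(1+\sigma_0)s+O(1)$. Earlier pieces are at most $O(1)$. By (9), later pieces are at most $(\rho'+\sigma_0)s+O(1)$. The norm term is at most $\varepsilon s+O(1)$. Since $\rho'<1$, a large $Y$ suffices.

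*Case $m>j$.* Piece $m$ equals $\sigma_0\theta y+O(1)$. Once $\Gamma\ge(1+\sigma_0)\theta$, the pieces $m'\le j$ are at most $O(1)$. For $m'>j$ we have $|\varphi_{m'}-\varphi_m|\le2G$. Thus the offsets handle $m'>m$, and the penalty $\Gamma y_{m'+1}>\Gamma$ handles $j<m'<m$. The norm term is at most $\varepsilon(1+\theta)y+O(1)$, so $\varepsilon<\sigma_0\theta/(1+\theta)$ and a large $Y$ suffice. ∎

Let $f=f_0*\psi$, where $\psi$ is a smooth radial probability density supported in a small ball. Because $f_0$ is convex and Lipschitz, $f$ is convex and has a bounded, Lipschitz gradient.

We have $f\ge\varepsilon\|\cdot-v\|*\psi$, with equality at $v$. The right side is coercive and has the unique minimizer $v$. To see uniqueness, note that for $w\ne0$ we have $\|\xi+w\|+\|\xi-w\|>2\|\xi\|$ for almost every $\xi$. Hence $f\in\mathcal B$, with unique minimizer $v$.

Let $\mathcal K'\subset\mathcal K$ be a compact neighborhood of the periodic orbits, and let $U'\subset U$ be the corresponding tube. By Lemma 2, for $w\in U'$ the function $f_0$ equals piece $m$ on a ball of fixed radius about $P_mw$. On that ball the piece is a polynomial of degree at most two. Radial convolution changes such a polynomial only by a constant. So, if the support of $\psi$ is small enough, width $m$ sees exactly the gradient of (6) on a ball of fixed radius about $P_mw$.

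### 4.4 From the Flow to Training Epochs

Put $t_k=\sum_{i<k}\eta_i$, and use profile $\pi(t_k)$ in epoch $k$. Interpolate the iterates linearly between the times $t_k$. Let $W$ consist of the points with $(x,z)$ close to the initial point of the $\sigma_0$-orbit, idle coordinates in $(1,2)$, and $y\in(Y',Y'+1)$, where $Y'-Y$ is a large constant.

**Divergence on $f$.** Suppose the iterates so far lie in $U'$. For small $\eta_0$, all local models stay in the balls above, so the idle coordinates do not move.

By (2), the interpolated path satisfies the integral form of (7) on each period, up to an error $O(\eta_0)$. Indeed, an ordinary epoch contributes $O(\eta_k^2)$. Only boundedly many epochs per period contain a switch, and each contributes $O(\eta_0)$. The constants are the same for every period, since the right side of (7) does not involve $y$.

By Lemma 1, there is a norm in which the period map of $(x,z)$ contracts by a factor $\vartheta<1$. Let $e_i$ be the distance, in that norm, between $(x,z)$ and the periodic solution at integer time $i$. Gronwall's inequality gives
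$$e_{i+1}\le\vartheta e_i+C\eta_0,\tag{11}$$
and the distance within the period is $O(e_i+\eta_0)$.

For small $e_0$ and $\eta_0$, the pair $(x,z)$ therefore stays in $\mathcal K'$. The coordinate $y$ gains at least $\Delta/2$ in each period, and varies by $O(1)$ within it. By induction the iterates never leave $U'$. Hence $f(w^k)=\sigma_0\theta y^k+O(1)$ is at least a positive multiple of $t_k$.

**Non-convergence on $\tilde f$.** Take a small $\mu_1>0$. Before smoothing, subtract $\frac32\mu_1^2\sum_{\text{idle}}y_i$ from every piece in (10). After smoothing, add
$$\tfrac{\mu_1}2s^2+\tfrac{\mu_1^2}2\|w-v\|^2 .$$
The result $\tilde f$ is smooth and strongly convex, with minimizer $v$. Lemma 2 still holds with margin $1/2$. An idle coordinate now has gradient $\mu_1^2(y_i-3/2)$, so local steps and averaging keep it in $(1,2)$.

The first added term replaces $\sigma_0$ in (7) by $\sigma=\sigma_0+\mu_1s$. While $\sigma\le2\bar\sigma$, the second has gradient $O(\mu_1)$, and $\sigma$ changes by $O(\mu_1)$ per period. Measure $e_i$ from the orbit of the current $\sigma$. Then (11) holds with $\eta_0+\mu_1$ in place of $\eta_0$.

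By Lemma 1, $y$ increases over a period that starts with $\sigma\le\bar\sigma/2$, and decreases over one that starts with $\sigma\ge3\bar\sigma/2$. Also $\sigma=\bar\sigma/4+\mu_1\theta y+O(\mu_1)$. For small $\mu_1$, induction gives $y\ge Y'-O(1)>Y$ and $\sigma\le3\bar\sigma/2+O(\mu_1)<2\bar\sigma$ at all times. Thus $\|w^k-v\|\ge Y$.

**Final adjustments.** Update (1) commutes with translations in region 1, so we may move $v$ to $0$. If $j=1$, then $\|w-P_mw\|\le y+O(1)$ and $\|w\|\ge\theta y-O(1)$ on the tube. Choosing $\theta>1/\delta$ at the outset, and $Y$ large, gives the last assertion of Theorem 1(b). ∎

## 5 Theoretical Analysis

Auxiliary symbols in this section are local to each subsection.

### 5.1 Proof of Theorem 1(a)

**Common norm.** Assume (N). Put $\xi_1=1$ and $\xi_{j+1}=\xi_j\max_\pi\ell_j(\pi)$, so that $0<\xi_j\le1$. Define $\|w\|_\xi^2=\sum_j\xi_j\|Q_jw\|^2$.

**Lemma 3.** Suppose the gradients used in an epoch are conditionally unbiased and have norm at most $\varsigma$. For $v$ in the range of $P_1$,
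$$\mathbb E\|w^+-v\|_\xi^2\le\|w-v\|_\xi^2-2\eta\big[\xi_M\tau(f(w)-f^*)-\hat\tau(f(v)-f^*)\big]+3M\eta^2\hat\tau^2\varsigma^2.\tag{12}$$

*Proof.* Set $q_j=\xi_j/S_j$, $q_0=0$ and $\gamma_j=q_jT_j$. The inequalities $\ell_j\le\xi_{j+1}/\xi_j\le u_j$ say exactly that $q_j$ is nondecreasing and $\gamma_j$ is nonincreasing.

Let $x_0=v$ and $x_j=P_jw$. Define
$$D_m=\sum_{j\le m}q_j(x_j-x_{j-1})=\sum_{j\le m}(q_j-q_{j-1})(x_m-x_{j-1}).$$
Each region moves by at most $\eta\hat\tau\varsigma$. Expanding the square therefore gives
$$\mathbb E\|w^+-v\|_\xi^2\le\|w-v\|_\xi^2-2\eta\sum_n\omega_n\sum_{t<\tau_n}\mathbb E\langle\nabla f(w_n^t),D_{m_n}\rangle+M\eta^2\hat\tau^2\varsigma^2 .$$

For $m=m_n$ we have $\|w_n^t-x_m\|\le\eta t\varsigma$. Convexity at $w_n^t$ and at $x_m$ yields
$$\langle\nabla f(w_n^t),x_m-x_{j-1}\rangle\ge f(x_m)-f(x_{j-1})-2\eta t\varsigma^2 .$$
Multiply by $\omega_n(q_j-q_{j-1})\ge0$, and sum over $j$, $t$ and $n$. The errors total at most $M\eta\hat\tau^2\varsigma^2$, because $\sum_n\omega_nq_{m_n}\le M$. The main terms total
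$$\sum_j\gamma_j\big(f(x_j)-f(x_{j-1})\big)\ge\gamma_M(f(w)-f^*)-\gamma_1(f(v)-f^*),$$
where we sum by parts and use $f(x_j)\ge f^*$. Finally, $\gamma_M\ge\xi_M\tau$ and $\gamma_1\le\hat\tau$. ∎

For $f\in\mathcal B$, (12) shows that $\|w-v\|_\xi$ decreases outside a bounded sublevel set of $f$. The steps are bounded, so the iterates are bounded.

For $f\in\mathcal S$, let $v$ be the minimizer and let $\eta\le1/L$. Local gradient steps do not increase the distance to $v$, so we may take $\varsigma=L\|w-v\|$ in each epoch. Strong convexity then makes (12) a contraction for small $\eta$.

**Common objective.** Assume (O), and let $F(w)=\sum_m\lambda_mf(P_mw)$ for one fixed profile. Every $V_\pi$ is a positive diagonal matrix times $\nabla F$. By (2) and smoothness, there are $c,C>0$ such that, for small $\eta$,
$$F(w^+)\le F(w)-c\eta\|\nabla F(w)\|^2+C\eta^2\varsigma^2 .$$

If $f\in\mathcal B$, then $F$ is convex with bounded sublevel sets. Hence $\|\nabla F\|$ is bounded away from zero where $F\ge\min F+1$. For small $\eta$, $F$ decreases there, and the iterates stay bounded.

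If $f\in\mathcal S$, then $F$ is strongly convex with the same minimizer $v$. Now $\varsigma=L\|w-v\|=O(\|\nabla F(w)\|)$, and linear convergence follows. ∎

### 5.2 The Critical Speed Ratio

*Proof of Theorem 2.* Measure iteration counts in units of $\tau$, so that they lie in $[1,R]$. Fix $j$, and let $\nu_j=N_j/\sum_{m>j}N_m$. Let $t$ be the mean count on width $j$. Let $e_1$ and $e_2$ be the mean and mean square of the counts on the wider devices. Then
$$\ell_j=\frac1{1+\nu_jt/e_1}\le\frac R{R+\nu_j},\qquad u_j\ge\frac{1+\nu_jt^2/e_2}{1+\nu_jt/e_1}.\tag{13}$$
The second bound is an equality when the counts on width $j$ are equal. Its right side is at least $R/(R+\nu_j)$ exactly when
$$E:=\frac{e_2(Rt-e_1)}{e_1t^2}\le R+\nu_j.\tag{14}$$

Counts in $[1,R]$ satisfy $e_2\le(R+1)e_1-R$, with equality if each is $1$ or $R$. Put $X=\sqrt{(R+1)t}$. Since $Rt\ge e_1$, this bound and the AM–GM inequality give
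$$Et^2\le R(R+1)t+R-(R+1)e_1-\frac{R^2t}{e_1}\le R(X-1)^2 .$$
Therefore
$$E\le R(R+1)^2\left(\frac{X-1}{X^2}\right)^2.$$
On $X\ge1$, the function $(X-1)/X^2$ has maximum $1/4$ at $X=2$, and decreases afterwards. If $R\le3$, then $E\le R$. If $R>3$, then $X\ge\sqrt{R+1}>2$, so
$$E\le R\big(\sqrt{R+1}-1\big)^2=R+\Psi(R).$$
Thus $\Psi(R)\le\nu$ implies (N).

The profile with equal counts belongs to $\Pi_R$, so $\xi_M\ge N_M/N$. Summing (12) over the epochs gives (4), which proves (a).

For (b), note that $R>3$, and choose $j$ with $\nu_j=\nu$. Give count 1 to all devices on widths up to $j$. In profile $A$, give count $R$ to all wider devices, so that $\ell_j(A)=R/(R+\nu)$. In profile $B$, give $R$ to some of the wider devices and 1 to the rest.

As the groups grow, we can make $e_1$ in profile $B$ tend to $R/\sqrt{R+1}\in(1,R)$. Then $E\to R+\Psi(R)>R+\nu$. By (13) and (14), $u_j(B)<\ell_j(A)$ for large groups, so (N) fails. The two profiles have the same $\lambda_j$ and different $T_{j+1}$, so (O) fails too. ∎

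*Proof of Corollary 1.* If $e=0$, then $\ell_j$ is the same for all profiles, and (N) holds. If $e=-1$, then $\lambda_m=N_m$, and (O) holds.

For any other $e$, give $\tau$ iterations to width 1 and $2\tau$ to the other widths. This profile has $u_1<1$, since (3) is a ratio of weighted mean counts. Its vector $\lambda$ is not proportional to that of the equal-count profile, so (O) fails.

Now give $R\tau$ iterations to the widths above 1 if $e>0$, or to width 1 if $e<0$. Give $\tau$ to the rest. Then $\ell_1\to1$ as $R\to\infty$, so (N) fails for large $R$. ∎

### 5.3 Least Squares

Let $H$ be the Hessian. Each epoch is an affine map with linear part $I-\eta V_\pi+O(\eta^2)$, where $V_\pi$ is computed for $f(w)=\frac12\langle w,Hw\rangle$.

*Proof of Theorem 3(a).* Put $X_j=H^{1/2}P_jw$. Let $Y_j$ be the mean of the vectors $\tau_nX_{m_n}$ over devices with $m_n\ge j$, weighted by $\tau_n$. Summation by parts gives
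$$\langle w,V_\pi w\rangle=\langle X_M,Y_M\rangle+\sum_{j<M}\langle X_j,Y_j-Y_{j+1}\rangle.\tag{15}$$

We evaluate (15) by starting with the full-width devices and adding the others one at a time, widest first. Let $S$ and $Y$ be the current total weight and weighted mean. The first term of (15) is $(S_M/T_M)\|Y\|^2\ge\|Y\|^2/S$, because $T_M\le S_M^2$.

When device $n$ is added, put $Z=\tau_nX_{m_n}$, $S'=S+\tau_n$ and $a=\tau_n/S'$. The sum changes by $\langle Z,Z-Y\rangle/S'$. The mean becomes $Y'=(1-a/2)Y+a(Z-Y/2)$. Since $(1-a)+a^2\le1$, the Cauchy–Schwarz inequality gives
$$\|Y'\|^2\le\frac{\|Y\|^2}{1-a}+\|Z-Y/2\|^2 .$$
We also have $\langle Z,Z-Y\rangle=\|Z-Y/2\|^2-\|Y\|^2/4$ and $S=(1-a)S'$. Hence, for $c\in[1/4,1]$,
$$\frac{c\|Y\|^2}S+\frac{\langle Z,Z-Y\rangle}{S'}\ge\Big(c-\frac14\Big)\frac{\|Y'\|^2}{S'}+\frac{a\|Y\|^2}{4S}.\tag{16}$$

Each device thus lowers $c$ by $1/4$, starting from $c=1$. After at most four devices, $c\ge0$. For the first device added, the last term of (16) is a positive multiple of $\langle w,Hw\rangle$. So $\langle w,V_\pi w\rangle\ge c'\|w\|^2$ for some $c'>0$ and all $\pi$ in the finite set $\Pi_R$.

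For small $\eta$, all epoch maps are therefore Euclidean contractions, and the iterates are bounded. A minimizer in the range of $P_1$ is their common fixed point. ∎

*Proof of Theorem 3(b).* Put two coordinates in region 1 and two in region $M$. Give each other region one coordinate with a separate squared loss, and ignore these decoupled coordinates. On the remaining $\mathbb R^4$, write $P=P_1$. Then $V_\pi=(T_M/S_M)J$, where
$$J=\operatorname{diag}(b,b,1,1)\,(H+rPHP),\qquad b=\frac{S_M}{S_1},\qquad r=\frac{T_1-T_M}{T_M}.$$

*The expanding profile $B$.* Let $n=N-N_M\ge5$. Give one full-width device $25i\tau$ iterations, each narrower device $i\tau$, and any remaining devices $\tau$. Take $i=1$ if $N_M=1$, and $i$ large otherwise. Then $(b,r)$ equals or approaches $(25/(25+n),\,n/625)$. Since $21n>100$,
$$(1-b)^2>4br.\tag{17}$$

*The Hessian.* Put $p=(1-b)/2$. By (17), there is $q$ with $p^2-p<q<-b(p+r)$. Define
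$$w=(C,0,C,0),\qquad e=\big(b(p+r),1,q,1\big),\qquad k=w+e .$$
Take $C>0$ so large that $\langle k,e\rangle=C\big(b(p+r)+q\big)+\|e\|^2<0$. Next define
$$g=(p,G,q,1),\qquad g'=(1,G',p-1,G'').$$
Choose $G$, $G'$ and $G''$ in turn to satisfy $\langle k,g\rangle=0$, $b(G+rG')=1$ and $\langle k,g'\rangle=0$. This is possible because $k_2=k_4=1$. The matrix
$$\Omega=[\,g\ \ g'\,]^{\top}[\,w\ \ Pw\,]=C\begin{pmatrix}p+q&p\\p&1\end{pmatrix}$$
is positive definite, since $p+q>p^2$.

Let $u$ be a unit vector orthogonal to the three independent vectors $w$, $Pw$ and $k$. Set
$$H=[\,g\ \ g'\,]\,\Omega^{-1}[\,g\ \ g'\,]^{\top}+uu^{\top}.$$
Then $H$ is positive semidefinite, $Hw=g$, $HPw=g'$, and the kernel of $H$ is spanned by $k$. It follows that $J_Bw=e$, so $(I+J_B)w=k$.

The matrix $J_B$ is similar to a positive semidefinite matrix. Therefore
$$\int_0^\infty e^{-t}\langle k,\exp(-tJ_B)k\rangle\,dt=\langle k,w\rangle=\|k\|^2-\langle k,e\rangle>\|k\|^2 .$$
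Fix $t>0$ with $\langle k,\exp(-tJ_B)k\rangle>\|k\|^2$.

*Closing the cycle.* As $t'\to\infty$, $\exp(-t'H)$ tends to the orthogonal projection onto the span of $k$. Hence $\exp(-t'H)\exp(-tJ_B)$ has spectral radius above 1 for some fixed $t'$.

In profile $A$, give $R\tau$ iterations to all full-width devices and $\tau$ to the rest. Then $J_A\to H$ as $R\to\infty$. By continuity, $\exp(-t'J_A)\exp(-tJ_B)$ has spectral radius above 1 for a large integer $R$. This remains true after replacing $H$ by $H+\varepsilon I$ for small $\varepsilon>0$.

Alternate $\lfloor tS_M/(\eta T_M)\rfloor$ epochs of $B$ with $\lfloor t'S_M/(\eta T_M)\rfloor$ epochs of $A$, using each profile's own $S_M$ and $T_M$. As $\eta\to0$, the matrix of one period tends to the product above. Its spectral radius thus exceeds 1 for all small $\eta$. Every initial point outside a proper subspace grows exponentially. ∎

## 6 Evaluation of the Thresholds

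Table 2 lists small unstable FedSNN systems, computed exactly from (3). In every row, the devices on width 1 run 10 iterations in both profiles. Condition (O) fails, and $u_1(B)<\ell_1(A)$.

TABLE 2: Unstable systems.

| Group sizes | $R$ | Counts of wider devices in $A$ | Counts of wider devices in $B$ | $\ell_1(A)$ | $u_1(B)$ |
|---|---|---|---|---|---|
| 1, 1 | 5 | 50 | 25 | 5/6 | 29/35 |
| 15, 15 | 4 | all 40 | four run 40, eleven run 10 | 4/5 | 27/35 |
| 7, 7, 7, 7 | 4 | all 40 | five run 40, sixteen run 10 | 12/13 | 309/344 |

We make three observations.

1) *Size of the threshold.* Equal groups have $\nu=1/(M-1)$. For large groups, the critical ratio is about 3.55 with two widths and about 3.2 with four. It tends to 3 as $M$ grows. The group sizes 15 and 7 are the per-width minimums used in the experiments of [1].

2) *The term in $\|w^k\|^2$.* For each row, the loss $f$ of Theorem 1(b) meets the smoothness, bounded-gradient and unbiasedness assumptions of [1]. It meets the model-error assumption along the iterates, as formulated in [5], for any prescribed $\delta$. Its gradient norm stays bounded away from zero on the tube, although its minimizer is $w^*=0$. The bound of [1] is not contradicted, because $\|w^k\|$ diverges. But no bound for FedSNN whose other terms vanish as $\eta\to0$ and $\eta K\to\infty$ can replace $\|w^k\|$ by $\|w^*\|$.

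3) *Scope.* These are worst-case results. The losses are tailored, and the harmful schedules hold each profile for order $1/\eta$ epochs. We do not claim divergence for the networks or the random speed changes tested in [1]. We have not quantified $R$ in Theorem 3(b). The positive results require a common convex loss.

## 7 Related Works

**Sub-model Federated Learning.** HeteroFL [3] and FjORD [4] introduced nested widths to FL. The closest guarantees are those of Xu *et al.* [1] and Zhou *et al.* [5], which both depend on the norms of the iterates. Deng *et al.* [6] obtain bounds for random and rolling masks, using a bounded domain or a masked objective. Ma *et al.* [8] analyze mask-aware averaging with changing sub-model densities. The analyses in [5], [6] and [8] give all devices the same number of local iterations. Kazantsev *et al.* [9] analyze centralized ordered dropout with a fixed width distribution, including the case of a shared minimizer.

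The closest negative result is due to Shulgin and Richtárik [7]. For one-step subnetwork training on quadratics, they exhibit an irreducible bias and note that a descent condition can fail. In our examples, the optimum is a fixed point of every epoch, and each profile alone is stable. To our knowledge, neither divergence under these conditions nor an exact stability criterion was known.

**Unequal Local Iterations.** Wang *et al.* [10] showed that unequal iteration counts reweight the objective of federated averaging, and corrected this by normalization. Our coefficients $\lambda_m$ and the inverse weights in Corollary 1 come from that idea. Pasechnyuk-Vilensky and Takáč [11] also study unequal local horizons for full models. With full models and a common convex loss, an epoch with $\eta\le1/L$ cannot increase the distance to a minimizer. Our instability therefore requires several widths.

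**Switching and Changing Metrics.** It is classical that switching between stable systems can cause instability, and that a common Lyapunov function prevents it [12]. Changing diagonal scalings underlie the counterexample to Adam in [13], and variable-metric convergence theory restricts how the metric may vary [14]. Those ideas are standard, as are our tools of rapid switching, extension by tangent planes and mollification. What we add is that two explicit certificates account for every stable case of nested averaging, together with the resulting thresholds.

## 8 Conclusion

For a common smooth convex loss, nested weighted averaging is stable in the worst case exactly when its profiles share an objective or a norm. With fixed group sizes, the weights of FedSNN always admit a common norm up to an iteration ratio of 3, and this constant cannot be improved. Without a limit on the ratio, five narrow devices and one full-width device can diverge on least squares with four parameters. In this setting, capping the ratio at 3 restores stability, as does using equal or inverse weights.
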